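# Learning k-DPPs in Transport Distance: Entrywise Stability and Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

A $k$-DPP models diverse sets of exactly $k$ out of $N$ items by means of a kernel with about $N^2$ parameters. We ask how much data is needed to learn such a model when nothing is known about the kernel. Our criterion is transport distance: sets drawn from the learned and true models should admit a coupling in which they differ in at most $\varepsilon k$ items on average. We show that $\mathrm{poly}(1/\varepsilon)\cdot D(N/k)\log(2k)$ samples suffice to learn any mixture of $D$ $k$-DPPs, with no assumptions on rank, sparsity or conditioning. For small constant $\varepsilon$ this is optimal up to a constant factor, provided that $k$ is large, $N\ge 2k$ and $D\le e^{k/2000}$. The estimator is itself a mixture of $k$-DPPs, but it is not computationally efficient. The main tool is a dimension-free stability theorem. If two Hermitian marginal kernels agree to within $\tau$ in each entry, after normalizing by a common bound on their diagonals, then their DPPs can be coupled so that the expected number of disagreements is $O(\tau^{1/125})$ times the sum of these bounds. The kernels may have entirely different spectra.

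## 1. Introduction

Determinantal point processes (DPPs) are widely used to select sets whose members should not resemble one another. Kulesza & Taskar (2011) observed that applications such as search fix the number of results in advance, and introduced the $k$-DPP for this purpose. They showed how to normalize it and sample from it. For learning, they fitted the weights of a mixture of $k$-DPPs with hand-built kernels, and left the kernels themselves to future work.

Learning the kernels appears to require a great deal of data. A general kernel has about $N^2$ parameters. Random projections reduce this number (Gillenwater et al., 2012), but they cannot go below dimension $k$, where order $Nk$ parameters remain. The kernel is also not identifiable (Hino & Yano, 2026). For ordinary DPPs, there are risk bounds in Hellinger distance that depend on the dimension of the model (Baraud, 2013), and asymptotic rates for maximum likelihood (Brunel et al., 2017). Urschel et al. (2017) recover the entries of the kernel from logarithmically many samples, assuming that its nonzero entries are large and that its graph has a basis of short cycles.

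A user of the model, however, sees only the sets it produces. We therefore call a model accurate if its output can be turned into a true sample by changing a small fraction of the items. This criterion is sensitive to diversity. For example, choosing one item from each of $k$ equally large topics is far from choosing $k$ items at random, since the latter misses a constant fraction of the topics.

Under this criterion, at any fixed accuracy, every $k$-DPP can be learned from $O((N/k)\log(2k))$ samples. The average item then appears in the data only $O(\log(2k))$ times. When $k$ is proportional to $N$, a total of $O(\log N)$ samples is enough. A mixture of $D$ unknown $k$-DPPs costs $D$ times as much, and we prove a matching lower bound at constant accuracy when $k$ is large, $N\ge2k$ and $D\le e^{k/2000}$.

The reason is a property of DPPs that, as far as we know, is new. Up to a small fraction of its items, a DPP is determined by the normalized entries of its marginal kernel *to constant precision*, however large $N$ and $k$ are. Errors of this size can accumulate and change the spectrum completely, yet they barely change the samples.

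These are statistical results. They concern sampled sets rather than the comparative judgments used by Kulesza & Taskar (2011), and our general estimator performs an exhaustive search. The dependence on the accuracy is polynomial, with a large exponent that we have not tried to optimize.

Section 2 reviews DPPs and the known results that we use. Section 3 proves the stability theorem, and Section 4 applies it to compress and learn $k$-DPPs. Section 5 gives the lower bound.

## 2. Determinantal point processes

Let $\mathcal Y=\{1,\dots,N\}$. A *marginal kernel* is a Hermitian matrix $K$ with $0\preceq K\preceq I$. It defines the DPP $\mathcal P_K$, the law of a random set $Y\subseteq\mathcal Y$ satisfying

$$\Pr(A\subseteq Y)=\det(K_A)\qquad\text{for all }A\subseteq\mathcal Y. \tag{1}$$

If $K\prec I$, then $\mathcal P_K(Y)\propto\det(L_Y)$ with $L=K(I-K)^{-1}$. We call this the L-ensemble of $L$. The size $|Y|$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $K$ (Hough et al., 2006).

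For a positive semidefinite $L$ of rank at least $k\ge1$, the $k$-DPP $\mathcal P_L^k$ gives each set of size $k$ probability proportional to $\det(L_Y)$. We associate a marginal kernel with it as follows.

**Definition 1.** *If $L$ has rank greater than $k$, its* **matched kernel** *is $K=cL(I+cL)^{-1}$, where $c>0$ is chosen so that $\operatorname{tr}K=k$. If $L$ has rank $k$, its matched kernel is the orthogonal projection onto its range.*

In both cases $\operatorname{tr}K=k$, and $\mathcal P_L^k$ is $\mathcal P_K$ conditioned on $|Y|=k$.

Throughout, $C$ denotes an absolute constant whose value may change from line to line. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms.

### 2.1. Transport distance

For laws $\mathcal P,\mathcal Q$ on subsets of $\mathcal Y$, let

$$W(\mathcal P,\mathcal Q)=\min\ \mathbb E\,|Y\triangle Y'|, \tag{2}$$

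where the minimum is over couplings of $Y\sim\mathcal P$ and $Y'\sim\mathcal Q$. This metric is jointly convex and bounds the total variation distance from above. By linear programming duality it equals the maximum of $\mathbb E_{\mathcal P}f-\mathbb E_{\mathcal Q}f$ over *Lipschitz* functions $f$, meaning those that change by at most 1 when an item is added or removed.

We use three published results.

**Lemma 1.**

*(a) If $K\preceq K'$ are marginal kernels, then $\mathcal P_K$ and $\mathcal P_{K'}$ have a coupling with $Y\subseteq Y'$.*

*(b) If the sizes $j\le j'$ both have positive probability under a DPP, then the conditional laws given these sizes have a coupling with $Y\subseteq Y'$.*

*(c) Let $Y_1,\dots,Y_T$ be independent draws from $k$-DPPs, possibly with different kernels, and let $f$ be Lipschitz. Then for $a>0$,*

$$\Pr\Big(\Big|\sum_t\big(f(Y_t)-\mathbb Ef(Y_t)\big)\Big|\ge a\Big)\le2e^{-a^2/(8Tk)}.$$

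Part (a) is due to Lyons (2003) and Borcea et al. (2009), and part (b) to Borcea et al. (2009). Part (c) is the concentration inequality of Pemantle & Peres (2014) for homogeneous strongly Rayleigh measures. That class contains $k$-DPPs (Anari et al., 2016) and is closed under products.

Part (a) yields a first comparison between kernels.

**Lemma 2.** *For marginal kernels $K,K'$, we have $W(\mathcal P_K,\mathcal P_{K'})\le\|K-K'\|_*$.*

*Proof.* By continuity we may assume $K,K'\prec I$. Write $K'-K=H_+-H_-$ in terms of its positive and negative parts, and let $K_j=K+(j/r)(K'-K)$ for $0\le j\le r$. For large $r$, the matrix $K_j+H_+/r=K_{j+1}+H_-/r$ is a marginal kernel that dominates both $K_j$ and $K_{j+1}$. Lemma 1(a) bounds the distance between consecutive DPPs by $(\operatorname{tr}H_++\operatorname{tr}H_-)/r$. Now sum over $j$. ∎

### 2.2. Entries vs. spectrum

Bounds derived from monotone couplings appear in Lyons & Steif (2003) and Lyons & Thom (2016). They require the kernels to be close as operators, which is much more than we can hope to learn from a few samples.

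To see the gap, let $H$ be a symmetric Hadamard matrix and take

$$K=\tfrac12\big(I+H/\sqrt N\big),\qquad K'=\tfrac12I.$$

The first kernel is a projection, so its samples have a fixed size. The second includes each item independently. Their total variation distance tends to 1, and Lemma 2 gives only $W\le N/2$. Their entries, on the other hand, differ by just $1/(2\sqrt N)$, and we will see that this forces $W=O(N^{49/50})$.

Mészáros & Peled (2026) have coupled uniform spanning trees and certain other determinantal processes with product models. Our aim is to compare two arbitrary DPPs.

## 3. Stability

When $k$ is much smaller than $N$, most entries of a matched kernel are small. We therefore measure errors relative to the inclusion probabilities.

**Theorem 1.** *Let $K,K'$ be marginal kernels, and let $p_i\in(0,1]$ satisfy $K_{ii},K'_{ii}\le p_i$. Put*

$$s=\sum_ip_i,\qquad d_{ij}=\frac{K_{ij}-K'_{ij}}{\sqrt{p_ip_j}},\qquad \rho=\frac1s\Big(\sum_ip_i|d_{ii}|^4+\sum_{i\ne j}p_ip_j|d_{ij}|^4\Big).$$

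*Then*

$$W(\mathcal P_K,\mathcal P_{K'})\le C\rho^{1/250}s. \tag{3}$$

*In particular, if $|d_{ij}|\le\tau\le1$ for all $i,j$, then $W(\mathcal P_K,\mathcal P_{K'})\le C\tau^{1/125}s$.*

The last statement follows from (3) because

$$\sum_{i,j}p_ip_j|d_{ij}|^2=\|K-K'\|_F^2\le\operatorname{tr}K^2+\operatorname{tr}K'^2\le2s, \tag{4}$$

so that $\rho\le3\tau^2$. This is why we use fourth powers: many small errors can have a large sum of squares, but their sum of fourth powers stays small.

We first prove a version in which the error is measured against the size of the ground set. We then reduce Theorem 1 to that version, and finally condition on the size.

### 3.1. Coupling two DPPs

**Lemma 3.** *For $n\times n$ marginal kernels $K,K'$,*

$$W(\mathcal P_K,\mathcal P_{K'})\le\tfrac32\,n^{49/50}\Big(\sum_{i,j}|K_{ij}-K'_{ij}|^4\Big)^{1/50}. \tag{5}$$

The proof reweights the items at random until each DPP has nearly decided which ones to include. This is stochastic localization (Eldan, 2013). Driving two localizations with the same noise is a known way of comparing distributions (El Alaoui et al., 2022), and Equation (9) below is a form of the equation for continuously monitored free fermions (Cao et al., 2019). The new step is the entrywise estimate (11).

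*Proof.* By continuity we may assume $K,K'\prec I$, and we may assume $K\ne K'$.

**Random reweighting.** Let $L=K(I-K)^{-1}$. For $\theta\in\mathbb R^n$, let $K(\theta)$ be the marginal kernel of the L-ensemble with entries $e^{(\theta_i+\theta_j)/2}L_{ij}$. Thus

$$w_\theta(Y):=\mathcal P_{K(\theta)}(Y)\ \propto\ \mathcal P_K(Y)\exp\Big(\sum_{a\in Y}\theta_a\Big).$$

Write $m_a=K(\theta)_{aa}$. Given a standard Brownian motion $B$ in $\mathbb R^n$, let $\theta_t$ solve

$$d\theta_a=(m_a-\tfrac12)\,dt+dB_a,\qquad\theta_0=0. \tag{6}$$

The Jacobian of the drift is a covariance matrix of indicators. It is therefore bounded, and (6) has a unique strong solution. Put $K_t=K(\theta_t)$.

With $x_a=\mathbf 1[a\in Y]$, differentiation gives

$$\partial_aw=(x_a-m_a)w,\qquad\partial_a^2w=(1-2m_a)(x_a-m_a)w.$$

The drift terms in Itô's formula cancel, so $w_{\theta_t}(Y)$ is a bounded martingale. Hence

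$$\mathbb E\,\mathcal P_{K_t}=\mathcal P_K\qquad\text{for every }t. \tag{7}$$

It also follows that $dm_i=\sum_a\operatorname{Cov}_{w}(x_i,x_a)\,dB_a$. Let $g(m)=\sqrt{m(1-m)}$. The term $a=i$ shows that the quadratic variation of $m_i$ grows at rate at least $g(m_i)^4$. If $K_{ii}=0$, then $m_i$ is identically zero, and otherwise it stays in $(0,1)$. Since $g''=-1/(4g^3)$, the process $e^{t/8}g(m_i)$ is a nonnegative local supermartingale, and hence a supermartingale. Using $g\le\frac12$, we get

$$\mathbb E\,[m_i(1-m_i)]\le\tfrac12\,\mathbb E\,g(m_i)\le\tfrac14e^{-t/8}. \tag{8}$$

**The evolution of the kernel.** Let $E_a=\boldsymbol e_a\boldsymbol e_a^\top$, $U=K(\theta)-I/2$, and $u_a=U_{aa}$. Differentiating the relation $K=I-(I+L)^{-1}$ along the reweighting gives

$$\partial_aK=\tfrac12\big[(I-K)E_aK+KE_a(I-K)\big]=\tfrac14E_a-UE_aU.$$

Differentiating again and using $E_aUE_a=u_aE_a$,

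$$\partial_a^2K=-2u_a\,\partial_aK+\tfrac12u_aE_a-\tfrac14(E_aU+UE_a).$$

The drift of $\theta_a$ is $u_a$, so the nonlinear drift terms cancel once more:

$$dK_t=\sum_a\big(\tfrac14E_a-U_tE_aU_t\big)\,dB_a-\tfrac14\big(K_t-\operatorname{diag}K_t\big)\,dt. \tag{9}$$

**Comparing the entries.** Construct $K'_t$ from $K'$ using the same Brownian motion. Put $\Delta=K_t-K'_t$ and $S=(U_t+U'_t)/2$. Then $\|S\|_{\rm op}\le\frac12$, and

$$U_tE_aU_t-U_t'E_aU_t'=SE_a\Delta+\Delta E_aS.$$

Subtracting the two copies of (9) gives

$$d\Delta_{ij}=-\sum_a\big(S_{ia}\Delta_{aj}+\Delta_{ia}S_{aj}\big)\,dB_a-\tfrac14\mathbf 1[i\ne j]\,\Delta_{ij}\,dt. \tag{10}$$

Define real matrices by $A_{ij}=|S_{ij}|^2$ and $Q_{ij}=|\Delta_{ij}|^2$, and let

$$\Phi_t=\|Q\|_F^2=\sum_{i,j}|\Delta_{ij}|^4.$$

The matrix $A$ is symmetric and nonnegative, with row sums $(S^2)_{ii}\le\frac14$. Hence $\|A\|_{\rm op}\le\frac14$. By (10), the quadratic variation of $\Delta_{ij}$ grows at rate at most $2(AQ+QA)_{ij}$.

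As a function on $\mathbb R^2$, $|z|^4$ has a Hessian of norm $12|z|^2$. The last term in (10) only decreases $|\Delta_{ij}|$. The drift of $\Phi_t$ is therefore at most

$$12\sum_{i,j}Q_{ij}(AQ+QA)_{ij}\le24\,\|A\|_{\rm op}\|Q\|_F^2\le6\Phi_t.$$

All coefficients are bounded, so Grönwall's inequality gives

$$\mathbb E\,\Phi_t\le e^{6t}\Phi_0. \tag{11}$$

**Drawing the sets.** Given the Brownian motion, draw $Y\sim\mathcal P_{K_t}$ and $Y'\sim\mathcal P_{K'_t}$ independently. By (7) this is a coupling of $\mathcal P_K$ and $\mathcal P_{K'}$. The conditional probability that $i\in Y\triangle Y'$ is

$$(m_i-m_i')^2+m_i(1-m_i)+m_i'(1-m_i').$$

Summing over $i$ and applying (8), (11) and the Cauchy–Schwarz inequality,

$$\mathbb E\,|Y\triangle Y'|\le e^{3t}\sqrt{n\Phi_0}+\tfrac n2e^{-t/8}.$$

Since $\|K-K'\|_{\rm op}\le1$, we have $\Phi_0\le n$. Taking $t=\frac4{25}\log(n/\Phi_0)$ proves (5). ∎

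Lemma 3 has a consequence for the stationary DPPs on $\mathbb Z^d$ with symbols $f,h:\mathbb T^d\to[0,1]$. Lyons & Steif (2003) bounded their $\bar d$-distance by $\int|f-h|$. Applying (5) to growing boxes shows that it is also at most

$$\tfrac32\sup_x|\hat f(x)-\hat h(x)|^{1/25},$$

which can be arbitrarily small when $\int|f-h|=\frac12$.

### 3.2. Subsampling the ground set

Lemma 3 is too weak when samples are much smaller than the ground set. We therefore pass to a random ground set whose expected size is a bounded multiple of $s$. Intermediate ground sets have been used to accelerate sampling (Dereziński, 2019; Anari & Dereziński, 2020), and we borrow the resampling step from that work. Here we need a construction that can be shared by two kernels and that preserves the closeness of their entries.

Fix $\delta\in(0,\frac12]$, and let $K$, $p$ and $s$ be as in Theorem 1. Let $\xi_i$ be independent Bernoulli variables with means $q_i=\min\{1,p_i/\delta^4\}$, and set

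$$R=\operatorname{diag}(\xi_i/\sqrt{q_i}),\qquad G=(1-\delta)K,\qquad X=(RGR-I)_+,\qquad\widetilde K=RGR-X.$$

Thus $\widetilde K$ is obtained from $RGR$ by capping its eigenvalues at 1. It is a marginal kernel supported on $\{i:\xi_i=1\}$. Write $\eta=e^{-1/(2\delta^2)}$, and note that $\eta\le\delta$.

**Lemma 4.** *We have*

$$\mathbb E\operatorname{tr}(X+X^2)\le\eta s\qquad\text{and}\qquad W\big(\mathcal P_K,\ \mathbb E\,\mathcal P_{\widetilde K}\big)\le6\delta s.$$

*Proof.* **The excess.** With $g_i=G^{1/2}\boldsymbol e_i$, the matrix $RGR$ has the same eigenvalues as

$$Z=\sum_i(\xi_i/q_i)\,g_ig_i^*.$$

Let $\kappa=\delta^{-3}$ and $\beta=(e^\delta-1)/\delta^4\ge\kappa$. If $q_i<1$, then $\|g_i\|^2/q_i\le\delta^4$. The inequality $\log(1+x)\le x$ and convexity of the exponential then give

$$\log\mathbb E\,e^{\kappa(\xi_i/q_i)g_ig_i^*}\preceq q_i\big(e^{\kappa g_ig_i^*/q_i}-I\big)\preceq\beta g_ig_i^*.$$

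If $q_i=1$, the left side is $\kappa g_ig_i^*$, which obeys the same final bound.

For independent Hermitian matrices $Z_i$, we have $\mathbb E\operatorname{tr}e^{\sum Z_i}\le\operatorname{tr}e^{\sum\log\mathbb Ee^{Z_i}}$ (Tropp, 2012, Lemma 3.4). Therefore

$$\mathbb E\operatorname{tr}(e^{\kappa Z}-I)\le\operatorname{tr}(e^{\beta G}-I)\le e^{\beta(1-\delta)}\operatorname{tr}K,$$

where the last step uses convexity and $K\preceq I$. Since $\kappa\ge2$, every $x\ge0$ satisfies

$$(x-1)_++(x-1)_+^2\le e^{-\kappa}(e^{\kappa x}-1).$$

Also $(e^\delta-1)(1-\delta)\le\delta-\delta^2/2$, so $\beta(1-\delta)-\kappa\le-1/(2\delta^2)$. This proves the first claim.

**Resampling.** Let $L=G(I-G)^{-1}$. We will use the bounds

$$L_{ii}\le p_i/\delta,\qquad(1-q_i)/q_i\le\delta^4/p_i. \tag{12}$$

Draw $Y\sim\mathcal P_G$ independently of $\xi$. Put $\zeta_i=\max\{\xi_i,\mathbf 1[i\in Y]\}$ and $R_1=\operatorname{diag}(\zeta_i/\sqrt{q_i})$. By Bayes' rule,

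$$\Pr(Y=A\mid\zeta)\ \propto\ \det(L_A)\prod_{i\in A}\zeta_i/q_i,$$

which is the L-ensemble of $R_1LR_1$. Writing $\psi(M)=M(I+M)^{-1}$, we conclude that $\mathcal P_G=\mathbb E\,\mathcal P_{\psi(R_1LR_1)}$. Lemma 2 and convexity now give

$$
\begin{aligned}
W\big(\mathcal P_K,\mathbb E\,\mathcal P_{\widetilde K}\big)\le{}&\delta s+\mathbb E\|\psi(R_1LR_1)-\psi(RLR)\|_*\\
&+\mathbb E\|\psi(RLR)-RGR\|_*+\mathbb E\operatorname{tr}X.
\end{aligned} \tag{13}
$$

For the second term, the resolvent identity shows that $\psi$ does not increase trace distances between positive semidefinite matrices. Let $a=\|(R_1-R)L^{1/2}\|_F$ and $b=\|RL^{1/2}\|_F$. By (12),

$$\mathbb Ea^2=\sum_iL_{ii}G_{ii}\frac{1-q_i}{q_i}\le\delta^3s,\qquad\mathbb Eb^2=\operatorname{tr}L\le s/\delta.$$

The second term of (13) is thus at most $\mathbb E(a^2+2ab)\le3\delta s$.

For the third term, let $V=L^{1/2}R$. Then $\psi(RLR)=V^*(I+VV^*)^{-1}V$ and $RGR=V^*(I+L)^{-1}V$, so

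$$\psi(RLR)-RGR=V^*(I+VV^*)^{-1}\cdot(L-VV^*)\cdot(I+L)^{-1}V.$$

The first factor has operator norm at most $\frac12$. Since $\mathbb E\,VV^*=L$ and the $\xi_i$ are independent, the other two satisfy

$$\mathbb E\|L-VV^*\|_F^2=\sum_iL_{ii}^2\frac{1-q_i}{q_i}\le\delta^2s,\qquad\mathbb E\|(I+L)^{-1}V\|_F^2=\operatorname{tr}\big[L(I+L)^{-2}\big]\le s.$$

By Cauchy–Schwarz, the third term is at most $\delta s/2$. The fourth is at most $\eta s\le\delta s$. Adding the four bounds proves the second claim. ∎

*Proof of Theorem 1.* Apply the construction to $K$ and $K'$ with the same $\xi$. Then

$$\widetilde K-\widetilde K'=(1-\delta)R(K-K')R-X+X'.$$

Because $q_i\ge p_i$,

$$\mathbb E\sum_{i,j}\big|(R(K-K')R)_{ij}\big|^4=\sum_i\frac{p_i^4|d_{ii}|^4}{q_i^3}+\sum_{i\ne j}\frac{p_i^2p_j^2|d_{ij}|^4}{q_iq_j}\le\rho s.$$

Moreover $0\preceq X\preceq RGR$, and the diagonal of $RGR$ is at most 1. All entries of $X$ therefore have modulus at most 1, and $\sum|X_{ij}|^4\le\operatorname{tr}X^2$. The same holds for $X'$. Hence

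$$\mathbb E\sum_{i,j}|\widetilde K_{ij}-\widetilde K'_{ij}|^4\le27(\rho+2\eta)s.$$

The two kernels are supported on a common set of expected size at most $s/\delta^4$. Apply Lemma 3 on that set, average using Hölder's inequality, and add the two errors from Lemma 4. This gives

$$W(\mathcal P_K,\mathcal P_{K'})\le\big(12\delta+2\delta^{-4}(\rho+2\eta)^{1/50}\big)s.$$

If $0<\rho\le2^{-250}$, take $\delta=\rho^{1/250}$. Since $\eta\le C\delta^{250}$, the right side is at most $C\delta s$. For larger $\rho$, (3) follows from the trivial bound $W\le2s$. For $\rho=0$ the kernels are equal. ∎

### 3.3. Fixing the size

Conditioning on the size changes only the exponent.

**Lemma 5.** *Let $K,K'$ be the matched kernels of two $k$-DPPs $\mathcal P_L^k$ and $\mathcal P_{L'}^k$. If $W(\mathcal P_K,\mathcal P_{K'})\le\gamma k$, then*

$$W(\mathcal P_L^k,\mathcal P_{L'}^k)\le28\gamma^{1/4}k.$$

*Proof.* We may assume $0<\gamma\le1$. Under $\mathcal P_K$ the size has mean $k$ and variance at most $k$. Lemma 1(b) gives

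$$W(\mathcal P_K,\mathcal P_L^k)\le\mathbb E\big||Y|-k\big|\le\sqrt k,$$

and likewise for $K'$. If $k\ge\gamma^{-1/2}$, the triangle inequality bounds the distance between the $k$-DPPs by $\gamma k+2\sqrt k\le3\gamma^{1/4}k$.

Suppose instead that $k<\gamma^{-1/2}$. A sum of independent Bernoulli variables with integer mean has a mode at that mean (Darroch, 1964). With Chebyshev's inequality, this gives

$$\mathcal P_K(|Y|=k)\ge\frac{3/4}{4\sqrt k+1}\ge\frac1{7\sqrt k}.$$

The two DPPs are within $\gamma k$ in total variation. Conditioning on an event that has probability $r$ under one of them multiplies this distance by at most $2/r$. Since two $k$-sets are at distance at most $2k$, the distance between the $k$-DPPs is at most $28\gamma k^{5/2}\le28\gamma^{1/4}k$. ∎

## 4. Learning

Theorem 1 implies that there are few essentially different $k$-DPPs. We first make this precise, and then choose among them using the data.

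### 4.1. Compressing a k-DPP

**Theorem 2.** *For all $1\le k\le N$ and $0<\varepsilon<1$, there is a family $\mathcal C$ of $k$-DPPs on $\mathcal Y$ with*

$$\log|\mathcal C|\le C\varepsilon^{-C}N\log(2k)$$

*such that every $k$-DPP on $\mathcal Y$ is within transport distance $\varepsilon k$ of a member of $\mathcal C$.*

At fixed accuracy, then, a $k$-DPP is described by $O(\log(2k))$ bits per item, although its feature vectors need at least $k$ dimensions. The description is a random hyperplane sketch (Charikar, 2002) of the matched kernel.

*Proof.* Fix $\tau\in(0,1)$ and a $k$-DPP with matched kernel $K$. We encode it in two stages.

First, let $r_i$ be the least nonnegative integer with $2^{r_i}k/N\ge K_{ii}$, and put $p_i=\min\{1,2^{r_i}k/N\}$. Since $2^{r_i}\le1+2NK_{ii}/k$, we have $\sum_i2^{r_i}\le3N$. Thus $k\le s\le3k$, and the $r_i$ can be written in unary using at most $3N$ bits in total.

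Second, let $v_i=K^{1/2}\boldsymbol e_i/\sqrt{p_i}$. These vectors have norm at most 1, and $v_i^*v_j=K_{ij}/\sqrt{p_ip_j}$. Identify $\mathbb C^N$ with $\mathbb R^{2N}$. The real and imaginary parts of $v_i^*v_j$ are then the real inner products of $v_j$ with $v_i$ and with $\sqrt{-1}\,v_i$. Draw

$$\ell=\big\lceil\tau^{-2}\log(4k/\tau^2)\big\rceil$$

independent uniformly random hyperplanes through the origin. For each $i$, record on which side of each hyperplane $v_i$ and $\sqrt{-1}\,v_i$ lie. Also record $\|v_i\|$, rounded down to a multiple of $\tau$. The whole code has $O(N\tau^{-2}\log(2k/\tau))$ bits.

A random hyperplane separates two vectors at angle $\phi$ with probability $\phi/\pi$. We estimate a real inner product by the product of the rounded norms and $\cos(\pi h)$, where $h$ is the fraction of separating hyperplanes. If $|h-\phi/\pi|\le\tau$, the error is at most $(2+\pi)\tau$. If one of the vectors is zero, the estimate is exact.

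Call a pair $(i,j)$ *bad* if the resulting estimate of $v_i^*v_j$ has error greater than $9\tau$. By Hoeffding's inequality, each pair is bad with probability at most $4e^{-2\ell\tau^2}\le\tau^2/k$. We can therefore fix hyperplanes for which

$$\sum_{(i,j)\text{ bad}}p_ip_j\le s^2\tau^2/k\le3\tau^2s.$$

These hyperplanes depend on $K$, but they need not be stored, because the estimates are functions of the code alone.

Now suppose that two matched kernels $K,K'$ receive the same code. They share the weights $p_i$ and all the estimates. In the notation of Theorem 1, we have $|d_{ii}|\le2\tau$, and $|d_{ij}|\le18\tau$ unless the pair is bad for one of the kernels. In all cases $|d_{ij}|\le2$. Using (4),

$$\rho\le16\tau^4+2(18\tau)^2+16\cdot6\tau^2\le760\tau^2.$$

By Theorem 1 and Lemma 5, the two $k$-DPPs are within distance $C\tau^{1/500}k$. Take $\tau=(\varepsilon/C)^{500}$, and let $\mathcal C$ contain one $k$-DPP for each code that occurs. ∎

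### 4.2. Learning a mixture

We now consider the combination model of Kulesza & Taskar (2011),

$$\mathcal P=\sum_{d=1}^D\alpha_d\,\mathcal P_{L_d}^k, \tag{14}$$

with both the probability vector $\alpha$ and the kernels unknown. Algorithm 1 is a minimum distance estimator in the style of Yatracos (1985).

---

**Algorithm 1** Learning a mixture of $k$-DPPs

**Input:** sets $Y_1,\dots,Y_T$, number of components $D$, accuracy $\varepsilon$

1. Put $\varepsilon_1=\varepsilon/10$, and let $\mathcal C$ be the family of Theorem 2 at accuracy $\varepsilon_1$.
2. Let $\mathcal A$ be an $\varepsilon_1$-net of the probability simplex in the $\ell_1$ norm, with $|\mathcal A|\le(3/\varepsilon_1)^D$.
3. Let $\mathcal M$ consist of all mixtures of $D$ members of $\mathcal C$ with weights in $\mathcal A$.
4. For each pair $\mathcal Q,\mathcal Q'\in\mathcal M$, choose a Lipschitz $f$ with $\mathbb E_{\mathcal Q}f-\mathbb E_{\mathcal Q'}f=W(\mathcal Q,\mathcal Q')$. Let $\mathcal F$ be the set of these functions.

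**Output:** a mixture $\widehat{\mathcal P}\in\mathcal M$ minimizing the score $\max_{f\in\mathcal F}\big|\mathbb E_{\widehat{\mathcal P}}f-\frac1T\sum_tf(Y_t)\big|$

---

**Theorem 3.** *Let $1\le k\le N$ and $0<\varepsilon,\beta<1$, and let $\mathcal P$ be any mixture of the form (14). Given*

$$T\ \ge\ C\varepsilon^{-C}\,D\,\frac Nk\,\log(2k)+C\varepsilon^{-2}\log\frac1\beta \tag{15}$$

*independent samples from $\mathcal P$, Algorithm 1 returns a mixture of $D$ $k$-DPPs with $W(\widehat{\mathcal P},\mathcal P)\le\varepsilon k$, with probability at least $1-\beta$.*

*Proof.* Generate each sample by first drawing its component. Let $\alpha^*$ be the vector of empirical component frequencies, and let $\mathcal P^*$ be the mixture of the true components with weights $\alpha^*$.

We have $\mathbb E\|\alpha^*-\alpha\|_1\le\sqrt{D/T}$, and changing one component label changes $\|\alpha^*-\alpha\|_1$ by at most $2/T$. By the bounded differences inequality and (15), $\|\alpha^*-\alpha\|_1\le\varepsilon_1$ except with probability $\beta/2$. In that case $W(\mathcal P^*,\mathcal P)\le\varepsilon_1k$.

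Given the labels, the samples are independent draws from $k$-DPPs. Lemma 1(c) and a union bound give

$$\Pr\Big(\max_{f\in\mathcal F}\Big|\frac1T\sum_tf(Y_t)-\mathbb E_{\mathcal P^*}f\Big|>\varepsilon_1k\Big)\le2|\mathcal M|^2e^{-\varepsilon_1^2Tk/8}.$$

Since $\log|\mathcal M|\le C\varepsilon^{-C}DN\log(2k)$, this is at most $\beta/2$. The factor $k$ in the exponent is what reduces $N$ to $N/k$ in (15).

Outside these two events, every empirical mean is within $2\varepsilon_1k$ of the corresponding mean under $\mathcal P$. Some $\mathcal Q\in\mathcal M$ satisfies $W(\mathcal Q,\mathcal P)\le2\varepsilon_1k$, and its score is then at most $4\varepsilon_1k$. The score of $\widehat{\mathcal P}$ is no larger. The test chosen for the pair $(\widehat{\mathcal P},\mathcal Q)$ therefore shows that $W(\widehat{\mathcal P},\mathcal Q)\le8\varepsilon_1k$. The triangle inequality completes the proof. ∎

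If the true kernels are real, we may form $\mathcal C$ from real kernels only, and the output is then real as well. The exponent of $1/\varepsilon$ produced by our proof is slightly above 1000.

There is one simple setting in which stability also gives an efficient algorithm. Suppose that the data come from an ordinary DPP whose marginal kernel has nonnegative entries. Then $K_{ij}=\sqrt{-\operatorname{Cov}(x_i,x_j)}$ for $i\ne j$, so $O(\tau^{-4}\log N)$ samples estimate all entries to within $\tau$ with high probability. A semidefinite program finds a marginal kernel within $2\tau$ of these estimates. By Lemma 3, its DPP is within $\frac32(3\tau)^{1/25}N$ of the truth.

## 5. Lower bound

The dependence of (15) on $N$, $k$ and $D$ is necessary, even for kernels that merely divide the items into topics.

**Theorem 4.** *There are absolute constants $c>0$ and $k_0$ with the following property. Let $k\ge k_0$, $N\ge2k$ and $1\le D\le e^{k/2000}$. Suppose that an estimator, given $T$ samples from any mixture of $D$ $k$-DPPs, returns with probability at least $\frac12$ a distribution within transport distance $k/500$ of that mixture. Then*

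$$T\ge c\,D\,\frac Nk\,\log k.$$

*The output of the estimator may be an arbitrary distribution.*

*Proof.* Let $b=\lfloor N/k\rfloor\ge2$ and $n=bk\ge N/2$. We use only the first $n$ items. A *topic assignment* $\pi$ maps these items to $\{1,\dots,k\}$, with $b$ items in each topic. The kernel $L_{ij}=\mathbf 1[\pi(i)=\pi(j)]$, extended by zeros, defines a $k$-DPP $\mathcal Q_\pi$ that picks one uniform item from each topic independently.

Draw $\boldsymbol\pi=(\pi_1,\dots,\pi_D)$ uniformly, and let the data come from $\mathcal Q_{\boldsymbol\pi}=\frac1D\sum_d\mathcal Q_{\pi_d}$.

**Information per sample.** Each $\mathcal Q_\pi$ has relative entropy $\log\big(\binom nk/b^k\big)\le k$ with respect to the uniform law on $k$-subsets of the $n$ items. By convexity, the same bound holds for $\mathcal Q_{\boldsymbol\pi}$. The mutual information between $\boldsymbol\pi$ and $T$ samples is therefore at most $Tk$.

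**Nearby assignments.** Say that $\pi'$ is *near* $\pi$ if at least $3k/4$ topics of $\pi$ have more than three quarters of their items in a single topic of $\pi'$. In this case there is a map $\sigma$ on the topics such that $\pi'(i)=\sigma(\pi(i))$ for at least $9n/16$ items. The number of assignments near $\pi$ is thus at most

$$k^k\,2^n\,k^{7n/16}\le2^nk^{15n/16}.$$

There are $n!/(b!)^k\ge(k/e)^n$ assignments in all. For large $k$, a uniform assignment is near a given one with probability at most

$$(2e)^nk^{-n/16}\le k^{-n/32}. \tag{16}$$

**Distant assignments.** Let $f_\pi(Y)$ be the number of topics of $\pi$ that $Y$ misses. This function is Lipschitz and vanishes on the support of $\mathcal Q_\pi$.

Consider a topic of $\pi$, and let $y_1,\dots,y_k$ be the fractions of its items that lie in the topics of $\pi'$. A sample from $\mathcal Q_{\pi'}$ misses it with probability $\prod_h(1-y_h)$. If every $y_h\le\frac34$, the inequality $1-y\ge4^{-4y/3}$ on $[0,\frac34]$ shows that this probability exceeds $\frac17$.

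Hence, if $\pi'$ is not near $\pi$, the mean of $f_\pi$ under $\mathcal Q_{\pi'}$ is at least $k/28$. Changing one of the $k$ independent choices changes $f_\pi$ by at most 1, so the bounded differences inequality gives

$$\mathcal Q_{\pi'}(f_\pi\le k/56)\le e^{-k/1568}.$$

Now let $F=\min_df_{\pi_d}$. This function is Lipschitz and has mean zero under $\mathcal Q_{\boldsymbol\pi}$. For large $k$ we have $De^{-k/1568}\le\frac12$. So if $\pi'$ is near none of the $\pi_d$, the mean of $F$ under $\mathcal Q_{\pi'}$ is at least $k/112$. It follows that whenever

$$W(\mathcal Q_{\boldsymbol\pi},\mathcal Q_{\boldsymbol\pi'})\le k/250,$$

at least half of the components of $\boldsymbol\pi'$ are near some component of $\boldsymbol\pi$. For fixed $\boldsymbol\pi$ and uniform $\boldsymbol\pi'$, (16) bounds the probability of this event, for large $k$, by

$$2^D\big(Dk^{-n/32}\big)^{D/2}\le k^{-nD/128}. \tag{17}$$

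**Fano's inequality.** Two mixtures within $k/500$ of the same distribution are within $k/250$ of each other. By (17), any fixed output is therefore correct for at most a fraction $k^{-nD/128}$ of the choices of $\boldsymbol\pi$. Fano's inequality bounds the probability of success by

$$\frac{Tk+\log2}{(nD/128)\log k}.$$

Requiring this to be at least $\frac12$ proves the theorem. ∎

With $D=1$, the same count shows that the $N\log k$ bits in Theorem 2 are necessary for $\varepsilon\le1/500$, $k\ge k_0$ and $N\ge2k$.

## 6. Conclusion

We showed that a Hermitian DPP depends Hölder-continuously, in transport distance per item, on the normalized entries of its marginal kernel, with constants independent of the dimension. As a result, a mixture of $D$ arbitrary $k$-DPPs can be learned to transport error $\varepsilon k$ from $\mathrm{poly}(1/\varepsilon)\cdot D(N/k)\log(2k)$ samples. At small constant accuracy, this is optimal in the range covered by Theorem 4.

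Two questions remain open here. The first is the best exponent in Theorem 1. The second is how many samples a polynomial-time learner needs. Maximum likelihood for DPPs is NP-hard (Grigorescu et al., 2022), but that result does not settle the cost of learning in transport distance.
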